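# When does an asymmetric correlation matrix determine the data?

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

An ordinary correlation matrix does not determine the sample behind it, because the subjects can be rotated into one another. We ask whether the same holds for the asymmetric correlation, in which each variable is centered at an expectile of level $\tau\ne1/2$. For $n$ subjects and $p$ variables, the answer changes exactly at $p=n(n-1)/2$. Up to this value, data with a density almost surely share their asymmetric correlation matrix with an inequivalent dataset. With one more variable, the exact matrix determines all the standardized records, up to their order, with probability tending to one. This is proved under a signal plus independent noise model, which includes Gaussian designs whose correlation eigenvalues are bounded away from zero and infinity. For Gaussian designs with a bounded largest correlation eigenvalue and $p\gg n^5\log n$, a polynomial-time algorithm recovers every standardized record with vanishing mean squared error.

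**KEYWORDS** Asymmetric correlation; data reconstruction; expectile; Gram matrix; high dimensional data; identifiability

## 1. Introduction

A correlation matrix is usually regarded as a description of variables and not of individuals. For continuous data this view has a geometric basis. Any rotation of the sample space that fixes the constant vector mixes the subjects and leaves every correlation unchanged. This remains true however many variables are recorded.

Zhao et al. (2013) used marginal correlations to measure the influence of an observation in high dimensional regression. Barry et al. (2020) replaced the means in these correlations by the expectiles of Newey and Powell (1987), and so introduced the asymmetric covariance and correlation. Barry et al. (2021) extended the resulting influence measure to group deletion. The change of center looks slight, since it adds a matrix of rank one to the covariance matrix. In this paper we ask whether the new matrix still conceals the individuals.

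Reconstruction from aggregate statistics has been studied extensively for discrete data (Dinur and Nissim 2003; Kasiviswanathan, Rudelson, and Smith 2012), including correlations between genetic markers (Wang et al. 2009). Kueng and Tropp (2019) showed that a convex combination of rank-one sign matrices determines its components under a condition called Schur independence. With $n$ components, that condition requires at least $n(n-1)/2+1$ coordinates. These results rely on the entries taking finitely many values, whereas our data are continuous.

The closest result that we know is due to Bendory et al. (2024, Corollary 3.2). For $p\ge n$, take a semi-algebraic set of $n\times p$ matrices of dimension less than $np-n(n-1)/2$, and move it by a generic affine map. They proved that a generic matrix of the moved set is determined, within that set, by its Gram matrix. Expectile-centered matrices form a set of dimension $p(n-1)$, so their inequality would read $p>n(n-1)/2$. However, our set is fixed, and their theorem does not apply to it. The set is made of flat pieces that a rotation can carry onto one another. Indeed, for $n\ge4$ uniqueness fails on an open subset of it, however large $p$ is (Section 2.3).

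We prove that the threshold is nevertheless exact for random data. When $p\le n(n-1)/2$, data with a density are almost surely not identified. When $p>n(n-1)/2$, data from a signal plus independent noise model are identified with probability tending to one. The main step is to show that the flat pieces occupied by the data cannot be matched by any rotation other than a relabeling of the subjects. We also give a polynomial-time approximate reconstruction for Gaussian data with a bounded largest correlation eigenvalue, when $p\gg n^5\log n$.

To illustrate, the neuroimaging sample of Barry et al. (2020) has $n=542$ subjects and $299{,}569$ cortical features. Since $n(n-1)/2=146{,}611$, its dimension is about twice the threshold.

Section 2 defines the problem and states the identifiability results. Section 3 presents the algorithm, Section 4 draws the consequences for influence diagnosis, and Section 5 concludes. All proofs are in the Supplementary material at the end of the paper.

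## 2. Models and methods

**Notation**

The data matrix $X=[x_1,\dots,x_p]$ has $n\ge3$ rows and nonconstant columns. A response, if there is one, is counted among the columns. We write $\mathbf 1$ for the vector of ones, $e_1,\dots,e_n$ for the coordinate vectors, $O(n)$ for the orthogonal group, and

$$N=n(n-1)/2=\dim O(n).$$

The norm $\|\cdot\|$ is Euclidean for vectors and Frobenius for matrices and tensors. The matrix $Z=[z_1,\dots,z_p]$ is $X$ with every column standardized to mean zero and mean square one. Limits are taken as $n\to\infty$, with $\tau$ fixed.

Two $n\times p$ datasets are *equivalent* if their standardized matrices differ by a permutation of the rows. A statistic *identifies* $X$ if every $n\times p$ dataset with the same value of the statistic is equivalent to $X$. Thus $n$ is known, but no model is imposed on the competing datasets.

### 2.1. Ordinary correlation matrix

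The ordinary correlation matrix is $Z^\top Z/n$. If $Q\in O(n)$ fixes $\mathbf 1$, then $QZ$ is standardized and has the same correlation matrix. There are infinitely many such matrices $QZ$, so no dataset is identified, whatever $p$ is.

### 2.2. Asymmetric correlation matrix

Fix $\tau\in(1/2,1)$. The case $\tau<1/2$ follows on replacing $(X,\tau)$ by $(-X,1-\tau)$. Set

$$K=\frac{\tau}{1-\tau}>1,\qquad \psi(r)=\begin{cases}Kr,&r>0,\\ r,&r\le0,\end{cases}\qquad f(u)=\sum_{i=1}^n\psi(u_i).$$

The sample expectile $\mu(x)$ is the unique solution of $f(x-\mu\mathbf 1)=0$. Let $u_j=x_j-\mu(x_j)\mathbf 1$ and $U=[u_1,\dots,u_p]$. The asymmetric correlation matrix $\hat R_\tau$ has entries

$$\hat R_{\tau,jl}=\frac{\langle u_j,u_l\rangle}{\|u_j\|\,\|u_l\|}.$$

Suppose that another dataset has the same $\hat R_\tau$. After its columns are rescaled, its expectile-centered matrix has Gram matrix $U^\top U$. It therefore equals $QU$ for some $Q\in O(n)$ satisfying

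$$f(Qu_j)=0,\qquad j=1,\dots,p. \tag{1}$$

Conversely, any solution of (1) gives a dataset $QU$ with the same $\hat R_\tau$. This dataset is equivalent to $X$ exactly when $QU$ is a row permutation of $U$. We call $U$ *rigid* if the permutation matrices are the only solutions of (1). If $U$ is rigid, then $\hat R_\tau$ identifies $X$.

The system (1) has $p$ equations in $N$ unknowns. To describe its flat pieces, let $\mathcal T=\{1,K\}^n$. Define $t(u)\in\mathcal T$ by $t_i(u)=K$ if $u_i>0$ and $t_i(u)=1$ otherwise. Then

$$f(u)=\langle t(u),u\rangle .$$

We call $t_j=t(u_j)$ the *normal* of column $j$. The matrices $U$ with given normals and no zero entry form a *cell*. A cell is an open subset of $t_1^\perp\times\dots\times t_p^\perp$, a linear space of dimension $p(n-1)$.

### 2.3. Identifiability properties

**Theorem 1.** *Let $\tau\ne1/2$, $n\ge3$ and $p\le N$. If $X$ has a density on $\mathbb R^{n\times p}$, then almost surely $\hat R_\tau$ does not identify $X$.*

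The converse cannot hold almost surely. Suppose that $n\ge4$ and that three subjects lie above the expectile in every column. A small rotation of these three rows about the axis $(1,1,1)$ preserves their signs and their sum, and so solves (1). We therefore use the following conditions.

**H1.** After a change of origin and unit in each column, some $N+1$ columns of $X$ form a matrix $M+E$, with $M$ independent of $E$. The entries of $E$ are independent and identically distributed. Their density does not depend on $n$, is bounded, continuous and positive, and has a finite sixth moment.

**H2.** There is a constant $L>0$ such that, with probability tending to one, the average of $|M_{ij}|$ along every row and along every column is at most $L$.

The signal $M$ may have any dependence structure. No assumption is made on the other columns of $X$.

**Theorem 2.** *Let $\tau\ne1/2$ and $p\ge N+1$. Under H1 and H2, the probability that $\hat R_\tau$ identifies $X$ tends to one.*

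**Corollary 3.** *Let $\tau\ne1/2$. Suppose that the rows of $X$ are independent and identically distributed Gaussian vectors, with correlation eigenvalues in a fixed interval $[\lambda,\Lambda]\subset(0,\infty)$. The probability that $\hat R_\tau$ identifies $X$ is zero if $p\le n(n-1)/2$, and tends to one if $p>n(n-1)/2$.*

Theorem 2 follows from a criterion that holds for every $n\ge3$ and involves only the normals. For $a,b\in\mathbb R^n$, define

$$F_{a,b}(t)=\langle a-b,t\rangle\,\langle a-Kb,t\rangle\,\langle Ka-b,t\rangle .$$

**Proposition 4.** *Suppose that the normals $t_1,\dots,t_p$, counted with multiplicity, satisfy the following.*

(A) *For $1\le k\le n$, every subspace of codimension $k$ omits more than $k(k-1)/2$ of them.*

(B) *Every $F_{a,b}$ that vanishes at all of them vanishes on all of $\mathcal T$.*

*Then almost every $U$ in the corresponding cell is rigid.*

## 3. Reconstruction

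### 3.1. Design

Theorem 2 does not say how to solve (1). Our algorithm uses the fact that, for Gaussian data, the standardized expectile of a column is correlated with its skewness. This produces a third-order tensor whose components are the subjects. Cross-moment tensors were used in a similar way for neural networks by Janzamin, Sedghi, and Anandkumar (2015). Rounding a tensor by random contractions is also a known device (Ma, Shi, and Steurer 2016).

Let $\eta=(n^5\log n/p)^{1/4}$.

1. Factor $n\hat R_\tau=V^\top V$, where $V=[v_1,\dots,v_p]$ is $n\times p$. Let $\bar v$ be the average column, $\hat w=-\bar v/\|\bar v\|$ and $\hat P=I-\hat w\hat w^\top$.

2. Compute
$$\hat T=\frac1{p\sqrt n}\sum_{j=1}^p\langle\hat w,\bar v-v_j\rangle(\hat Pv_j)^{\otimes3},\qquad \hat G=\sqrt{\frac{(n-1)(n-2)}n}\,\frac{\hat T}{\|\hat T\|}.$$
Let $\hat S$ be the symmetric tensor with cubic form
$$\hat S(y,y,y)=\hat G(y,y,y)+n^{-1/2}\big\{3\langle\hat w,y\rangle\|\hat Py\|^2+\langle\hat w,y\rangle^3\big\}.$$

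3. Repeat the following $n^3$ times. Draw $\xi\sim\mathcal N(0,I_n)$ and compute a unit eigenvector $y$ for the largest eigenvalue of $\hat S(\xi,\cdot,\cdot)$. Choose its sign so that $\hat S(y,y,y)\ge0$. Keep $y$ if $\hat S(y,y,y)\ge1-\eta$ and $y$ is at distance more than $1/2$ from every vector already kept.

4. For the kept vectors $y_i$, output $\hat Z_{ij}=\sqrt n\,\langle y_i,\hat Pv_j\rangle/\|\hat Pv_j\|$.

The number of arithmetic operations and symmetric eigendecompositions is polynomial in $n$ and $p$.

### 3.2. Results

**H3.** The rows of $X$ are independent and identically distributed Gaussian vectors. The largest eigenvalue of their correlation matrix is at most a constant $\Lambda$.

**Theorem 5.** *Let $\tau>1/2$, assume H3, and suppose that $p/(n^5\log n)\to\infty$. With probability tending to one the algorithm keeps exactly $n$ vectors. After they are reordered,*

$$\max_{1\le i\le n}\ \frac1p\sum_{j=1}^p(\hat Z_{ij}-Z_{ij})^2=O_P(\eta)=o_P(1).$$

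For $\tau<1/2$, run the algorithm on the same input and change the sign of its output. We do not claim that the exponent $5$ is optimal.

## 4. Application to influence diagnosis

Leave-one-out correlations do not depend on the origin and unit of the variables. Hence, whenever $\hat R_\tau$ identifies $X$, this single matrix determines the influence measures of all the subjects at all expectile levels, up to relabeling. The measure of Zhao et al. (2013) is included. The matrix also determines any regression fitted to the standardized data, with any subjects deleted.

Two of the settings in Barry et al. (2020) lie above the threshold. One is the neuroimaging sample mentioned in Section 1. The other is their simulation design with $n=100$ and $5000$ predictors, for which $N=4950$. Theorem 2 is asymptotic, and we have not checked its conclusion numerically at these sizes.

Our results concern the full matrix, computed with sample expectiles. They do not say that the correlations with the response alone reveal the data, and those are the only entries that the influence measure uses. They also do not cover the quantile and median absolute deviation estimators that Barry et al. use in practice.

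## 5. Conclusion

Centering at an expectile removes the rotational ambiguity of the correlation matrix, at the rate of one degree of freedom per variable. For well-conditioned Gaussian designs, and more generally for data with a density under H1 and H2, the records become identifiable exactly when $p$ exceeds $n(n-1)/2$. In this regime, an exact asymmetric correlation matrix should be treated as individual-level data.

Three questions remain open. Theorem 2 gives no bound on the effect of rounding the matrix. We do not know whether efficient reconstruction is possible with $p$ of order $n^2$. Finally, reporting several expectile levels can only lower the threshold, and its exact value in that case is unknown.

## Supplementary material

### S1. Preliminaries

The expectile is a weighted mean with weights in $\{1,K\}$. The function $r\mapsto f(x-r\mathbf 1)$ decreases with slope at most $-n$. Hence, for every $r\in\mathbb R$,

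$$|\mu(x)|\le\frac Kn\sum_i|x_i|,\qquad |\mu(x)-r|\le\frac1n\,|f(x-r\mathbf 1)|. \tag{2}$$

In particular, $\mu$ is $K/\sqrt n$-Lipschitz.

Outside a null set, the map $X\mapsto(U,\mu(x_1),\dots,\mu(x_p))$ consists of finitely many linear bijections onto sets of the form $\text{cell}\times\mathbb R^p$. So if $X$ has a density, $U$ almost surely lies in a cell and avoids any given null subset of that cell.

### S2. Proof of Theorem 1

Fix a cell and consider on it the polynomial map $\Gamma(U)=U^\top U$. We may discard null sets, so we assume that $d\Gamma$ has maximal, hence locally constant, rank at $U$.

If $d\Gamma$ is not injective at $U$, the constant rank theorem gives a curve in the cell through $U$ on which $\Gamma$ is constant. Only finitely many of its points are row permutations of $U$, so $X$ is not identified.

Suppose now that $d\Gamma$ is injective. Then $p(n-1)\le p(p+1)/2$, so $p\ge2n-3\ge n$. Each column ranges over an open subset of a hyperplane. Choosing the columns one at a time shows that almost every $U$ has rank at least $n-1$, and has rank $n$ unless all the normals are equal.

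Consider the linear map

$$\mathcal L(A)=\big(\langle t_j,Au_j\rangle\big)_{j\le p}$$

on antisymmetric matrices $A$. If $\mathcal L(A)=0$, then $AU$ is tangent to the cell and $d\Gamma(AU)=U^\top(A+A^\top)U=0$. Thus $AU=0$, so $A$ has rank at most one, and antisymmetry gives $A=0$. Therefore $\mathcal L$ is injective, which forces $p=N$ and makes $\mathcal L$ bijective. If all the normals were equal to $t$, a nonzero antisymmetric $A$ with $At=0$ would lie in the kernel of $\mathcal L$. So $U$ has rank $n$.

The map $\Phi(Q)=(f(Qu_j))_{j\le N}$ is unchanged when $Q$ is multiplied on the left by a permutation matrix. It therefore defines a continuous map into $\mathbb R^N$ on the quotient of $O(n)$ by this free action. The quotient is a compact $N$-dimensional manifold without boundary. Near the class of $I$, the map $\Phi$ is smooth, with invertible differential $\mathcal L$.

Suppose that this class were the only zero. We could then smooth $\Phi$ away from it without creating another zero. The result would be a smooth map into the sphere $\mathbb R^N\cup\{\infty\}$ with one regular value attained once and another, $\infty$, never attained. This contradicts the invariance of the degree modulo two (Milnor 1965, §4).

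So (1) has a solution $Q$ that is not a permutation matrix. Since $U$ has rank $n$, the matrix $QU$ is not a row permutation of $U$. ∎

### S3. Proof of Proposition 4

**Lemma 6.** *Let $Q\in O(n)$. If $F_{a,b}$ vanishes on $\mathcal T$ for every pair of rows $a,b$ of $Q$, then $Q$ or $-Q$ is a permutation matrix.*

*Proof.* Let $t\in\mathcal T$ and $y=Qt\ne0$. For all $i,l$ we have

$$(y_i-y_l)(y_i-Ky_l)(Ky_i-y_l)=0.$$

So no coordinate of $y$ vanishes, and all ratios of coordinates lie in $\{1,K,1/K\}$. Thus $Qt=c_tt'$ for some $t'\in\mathcal T$ and $c_t\neq0$. Inner products of elements of $\mathcal T$ are positive, so all the $c_t$ have the same sign. Replacing $Q$ by $-Q$ if necessary, we take them positive.

Now $Q$ maps the finite set of rays through $\mathcal T$ injectively, hence bijectively, to itself. It therefore preserves the cone they generate, which is

$$\{y:\ y_i\le Ky_l\ \text{ for all } i\ne l\}.$$

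Each of these inequalities defines a facet. Indeed, a point with $y_i=K$, $y_l=1$ and all other coordinates in $(1,K)$ satisfies the other inequalities strictly. The inward facet normals $m_{li}=Ke_l-e_i$ have equal lengths, so $Q$ permutes them. Their sum is a nonzero multiple of $\mathbf 1$, so $Q\mathbf 1=\mathbf 1$.

Two distinct normals have inner product $K^2$ if they have the same first index. Otherwise their inner product is at most $1$. Hence $Q$ permutes the $n$ families $\{m_{li}:i\ne l\}$. Family $l$ has sum $\{K(n-1)+1\}e_l-\mathbf 1$, so $Q$ permutes the vectors $e_l$. ∎

We now count dimensions on an incidence set, as is standard in phase retrieval (Balan, Casazza, and Edidin 2006; Bendory et al. 2024). The new feature is that some of the equations may hold identically.

Let $Q$ solve (1) and put $t_j'=t(Qu_j)$. Then

$$\langle t_j,u_j\rangle=0,\qquad\langle Q^\top t_j',u_j\rangle=0. \tag{3}$$

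Let $J$ be the set of $j$ for which $Q^\top t_j'$ is parallel to $t_j$. For $j\in J$ we have $Qt_j=\pm(\|t_j\|/\|t_j'\|)t_j'$. There are finitely many choices of the vectors $t_j'$, the set $J$ and these signs. Fix one choice with $J\ne\{1,\dots,p\}$, and let $k$ be the codimension of the span of $\{t_j:j\in J\}$.

The choice determines $Q$ on this span. The matrices $Q$ that are compatible with it form an open subset of a coset of $O(k)$, which has dimension $k(k-1)/2$. For each such $Q$ and each $j\notin J$, the two equations (3) are independent. The pairs $(Q,U)$ satisfying (3) therefore form a manifold of dimension

$$\frac{k(k-1)}2+p(n-1)-(p-|J|).$$

We have $p-|J|>k(k-1)/2$. This follows from (A) when $k\ge1$, and from $J\ne\{1,\dots,p\}$ when $k=0$. So the manifold has dimension less than $p(n-1)$, and its projection to the cell is null.

Outside finitely many null sets, every solution of (1) thus has $J=\{1,\dots,p\}$. Each $Qt_j$ is then a multiple of an element of $\mathcal T$, so $F_{a,b}(t_j)=0$ for all rows $a,b$ of $Q$ and all $j$. By (B) and Lemma 6, $Q=\pm\Pi$ for a permutation matrix $\Pi$. Finally,

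$$f(-\Pi u_1)=f(-u_1)+f(u_1)=(K-1)\sum_i|u_{i1}|>0,$$

which excludes the minus sign. ∎

### S4. Proofs of Theorem 2 and Corollary 3

If the $N+1$ columns in H1 form a rigid matrix, then so does the whole of $U$. We may therefore take $p=N+1$ and $X=M+E$. Condition on an $M$ that satisfies the bounds in H2. All the entries of $X$ are then independent. Let $\varepsilon$ denote a noise variable and $B$ a bound for its density. The constants below do not depend on $M$ or $n$, and $n$ is taken large. We verify (A) and (B).

Each $F_{a,b}$ agrees on $\mathcal T$ with a unique multilinear polynomial, of degree at most three. Call a set $I$ *leading* if $\prod_{i\in I}t_i$ has a nonzero coefficient in this polynomial and has the largest degree among such monomials. If $I$ is leading and the coordinates outside $I$ are fixed, some choice of the coordinates in $I$ makes the polynomial nonzero.

**Lemma 7.** *There is $c>0$ with the following property. If $I\ne\emptyset$ is leading for $F_{a,b}$ and $|M_{ij}|\le6L$ for all $i\in I$, then $P\{F_{a,b}(t_j)\ne0\}\ge c$.*

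*Proof.* Write $x$ for column $j$, and let $\mu_0$ be the expectile of the entries outside $I$. By (2) and Markov's inequality, with probability at least $3/4$,

$$|\mu_0|\le L_1:=4K(2L+\mathbb E|\varepsilon|).$$

For $l\notin I$, let $\mu_l$ be the expectile of the entries outside $I\cup\{l\}$. By (2),

$$|\mu_l-\mu_0|\le \frac{K|x_l-\mu_0|}{n-4}\le|x_l-\mu_0|.$$

So $|x_l-\mu_0|\le\rho/n$ implies $|x_l-\mu_l|\le2\rho/n$. Since $x_l$ is independent of $\mu_l$, this event has probability at most $4\rho B/n$. Take $\rho=1/(16B)$. With probability at least $1/2$, we then have both $|\mu_0|\le L_1$ and $|x_l-\mu_0|>\rho/n$ for every $l\notin I$. Condition on entries outside $I$ with these two properties.

Put $h=\rho/(3K)$. If $h/2\le|x_i-\mu_0|\le h$ for all $i\in I$, then (2) gives $|\mu(x)-\mu_0|\le\rho/n<h/2$. In that case every entry of $x$ lies on the same side of $\mu(x)$ as of $\mu_0$. The coordinates of $t_j$ outside $I$ are thus fixed. Any prescribed pattern on $I$ is obtained by placing each $x_i$, $i\in I$, in the appropriate interval $\mu_0\pm[h/2,h]$.

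One of these patterns makes $F_{a,b}$ nonzero. Its conditional probability is bounded below, because the noise density has a positive minimum on $[-L_1-6L-h,\ L_1+6L+h]$. ∎

**Lemma 8.** *There is $\delta_0\in(0,1)$ such that, with probability tending to one, the following holds for all $a,b\in\mathbb R^n$. Either $F_{a,b}$ vanishes on $\mathcal T$, or it is nonzero at more than $\delta_0p$ of the normals.*

*Proof.* We use a sample compression argument in the manner of Littlestone and Warmuth (1986). Take $\delta_0=c/6$, and suppose that $(a^*,b^*)$ violates the claim. Then $F_{a^*,b^*}$ is not constant on $\mathcal T$, so it has a nonempty leading set $I$.

For each $j$ with $F_{a^*,b^*}(t_j)=0$, choose one of the three factors that vanishes, and regard it as a linear form in $(a,b)\in\mathbb R^{2n}$. At most $2n$ of these forms, indexed by a set $J_0$, span them all. Their common kernel contains a pair for which $I$ is leading, namely $(a^*,b^*)$.

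Select such a pair $(a,b)$ by a fixed rule that uses only $I$, $J_0$, the factors chosen on $J_0$, and the normals indexed by $J_0$. All the chosen forms vanish at $(a,b)$. So $F_{a,b}$ is also nonzero at no more than $\delta_0p$ normals.

Now fix $I$, $J_0$ and the factors on $J_0$, for which there are at most $n^3(3p+1)^{2n}$ possibilities. Condition on the columns in $J_0$, which fixes the selected pair whenever it exists. By H2, each row of $M$ has at most $p/6$ entries larger than $6L$ in absolute value. Lemma 7 therefore applies to at least $p/2-2n\ge p/3$ columns outside $J_0$, and these columns are independent.

By the Chernoff bound, the probability that at most $cp/6$ of them give a nonzero value is at most $e^{-cp/24}$. Since $p>n(n-1)/2$, we have $n^3(3p+1)^{2n}e^{-cp/24}\to0$. ∎

**Lemma 9.** *Fix $\delta\in(0,1)$. With probability tending to one, every subspace of dimension $d$, for $1\le d\le(1-\delta)n$, contains fewer than $2d$ of the normals.*

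*Proof.* Call a column $x$ *regular* if $n^{-1}\sum_i|x_i|\le L_2:=L+\mathbb E|\varepsilon|+1$. By the sixth moment assumption, a column fails to be regular with probability $O(n^{-3})$. So all columns are regular with probability tending to one.

Let $x=x_j$ be regular, and let $x_m$ be its entry nearest to $\mu(x)$. We have $|\mu(x)|\le KL_2$, and some entry has absolute value at most $L_2$. Hence $|x_m|\le L_3:=(2K+1)L_2$. Almost surely, for every $l\ne m$, the entry $x_l$ exceeds $\mu(x)$ if and only if it exceeds $x_m$.

We take a union bound over $m$ and over the two values of the $m$th coordinate of $t_j$. Given $x_m\in[-L_3,L_3]$, the indicators of $x_l>x_m$ for $l\ne m$ are independent. All but $\delta n/2$ indices $l$ satisfy $|M_{lj}|\le2L/\delta$. For these indices, each value of the indicator has probability at most $1-\theta$, where $\theta>0$ is a constant.

Fix a subspace $\mathcal W$ of dimension at most $(1-\delta)n$. Following Odlyzko (1988), we use the fact that some $\dim\mathcal W$ coordinates of a vector in $\mathcal W$ determine all the others. Conditioning on the indicators in those coordinates gives

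$$P(x_j\text{ is regular and }t_j\in\mathcal W)\le2n(1-\theta)^{\delta n/2-1}\le e^{-c_1n}$$

for a constant $c_1>0$.

If a subspace of dimension $d$ contains $2d$ normals, then $d$ of them lie in the span of $d$ others. The columns are independent. So the probability that this happens with regular columns, for some $d\le(1-\delta)n$, is at most $\sum_{d\ge1}(p^2e^{-c_1n})^d$, which tends to zero. ∎

*Proof of Theorem 2.* Lemma 8 gives (B). To verify (A), take $\delta=\sqrt{\delta_0}$ and a subspace of codimension $k$ and dimension $d=n-k$.

- If $1\le k<\delta n$, the subspace lies in a hyperplane $a^\perp$. The function $F_{a,0}(t)=K\langle a,t\rangle^3$ does not vanish on all of $\mathcal T$, because $\mathcal T$ spans $\mathbb R^n$. By Lemma 8, the subspace omits more than $\delta_0p>\delta^2N\ge k(k-1)/2$ normals.
- If $\delta n\le k\le n-1$, Lemma 9 shows that it contains fewer than $2d$ normals. This suffices, because $N-k(k-1)/2=d(2n-d-1)/2\ge dn/2\ge2d$.
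- If $k=n$, it omits all $N+1$ normals.

Proposition 4 and Section S1 complete the proof. ∎

*Proof of Corollary 3.* The first claim is Theorem 1. For the second, take $N+1$ columns with population mean zero and variance one, and let $R$ be their correlation matrix. Its eigenvalues lie in $[\lambda,\Lambda]$. These columns can be represented as $M+E$, where $E$ has independent $\mathcal N(0,\lambda)$ entries and $M$ has independent $\mathcal N(0,R-\lambda I)$ rows. So H1 holds.

The averages of $|M_{ij}|$ along a column or a row have mean at most one. They are Lipschitz functions of standard Gaussian vectors, with constants $n^{-1/2}$ and $\{\Lambda/(N+1)\}^{1/2}$, respectively. Gaussian concentration and a union bound give H2 with $L=2$. ∎

### S5. Proof of Theorem 5

We may take the population means to be zero and the variances to be one. Let $R$ be the population correlation matrix, $w=\mathbf 1/\sqrt n$ and $P=I-ww^\top$. Put

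$$a_j=\mu(z_j)\in[0,K],\qquad c_j=(1+a_j^2)^{-1/2},\qquad s_j=a_jc_j.$$

Then $\sqrt n\,u_j/\|u_j\|=c_jz_j-s_j\mathbf 1$. The matrix $V$ has these columns, up to multiplication on the left by an orthogonal matrix. The algorithm commutes with that multiplication, and the law of $\xi$ is invariant under it. We may therefore assume that $v_j=c_jz_j-s_j\mathbf 1$.

For any square-integrable function $H$ of one column, with values in a Euclidean space,

$$\mathbb E\Big\|\frac1p\sum_jH(x_j)-\mathbb EH(x_1)\Big\|^2\le\frac\Lambda p\,\mathbb E\|H(x_1)\|^2. \tag{4}$$

To see this standard bound, expand $H$ in Hermite polynomials. The component $H_k$ of degree $k\ge1$ contributes $R_{jl}^k\,\mathbb E\|H_k\|^2$ to the covariance between columns $j$ and $l$. By Schur's inequality, the matrix $(R_{jl}^k)$ has operator norm at most $\Lambda$.

**Step 1: the population tensor.** Let $\bar s=\mathbb Es_1$ and

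$$T=\mathbb E\{(s_1-\bar s)(c_1z_1)^{\otimes3}\},\qquad G=\sum_i(Pe_i)^{\otimes3}.$$

Direct calculation gives $\|G\|^2=(n-1)(n-2)/n$. The cubic form $T(y,y,y)$ is symmetric in the coordinates of $y$ and depends only on $Py$. On $\mathbf 1^\perp$, every symmetric cubic form is a multiple of $\sum_iy_i^3$. Hence

$$T=\frac{\kappa_n}{\|G\|^2}\,G,\qquad \kappa_n=\mathbb E\Big\{(s_1-\bar s)\,c_1^3\sum_iz_{i1}^3\Big\}.$$

We show that $\kappa_n$ has a positive limit. Let $\zeta$ be standard normal, with density $\varphi$ and $\tau$-expectile $m>0$. Put $D=\mathbb E\psi'(\zeta-m)\ge1$. The sample expectile is asymptotically linear (Newey and Powell 1987), with influence function $\psi(x-m)/D$. The delta method gives

$$\sqrt n(a_1-m)=n^{-1/2}\sum_ig(x_{i1})+o_P(1),\qquad g(x)=\frac{\psi(x-m)}D-x-\frac m2(x^2-1),$$

$$n^{-1/2}\sum_iz_{i1}^3=n^{-1/2}\sum_i(x_{i1}^3-3x_{i1})+o_P(1).$$

Gaussian integration by parts yields

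$$\mathbb E\{g(\zeta)(\zeta^3-3\zeta)\}=(K-1)\,m\,\varphi(m)/D .$$

The vector $z_1$ is uniform on the sphere of radius $\sqrt n$ in $\mathbf 1^\perp$, and $s_1$ is a $K/\sqrt n$-Lipschitz function of it. By concentration on the sphere (Ledoux 2001), $\sqrt n(s_1-\bar s)$ has a bounded fourth moment. Also,

$$\mathbb E\Big(n^{-1/2}\sum_iz_{i1}^3\Big)^2=\frac{6n(n-2)}{(n+1)(n+3)}\le6$$

(Fisher 1930). The product of these two variables is thus bounded in $L^{4/3}$, so it is uniformly integrable. Since $ds_1/da_1=c_1^3$, we obtain

$$\bar s\to\frac m{\sqrt{1+m^2}}>0,\qquad \kappa_n\to\frac{(K-1)\,m\,\varphi(m)}{D(1+m^2)^3}>0 .$$

In particular, $T$ is a positive multiple of $G$, and $\|T\|$ is of order $n^{-1/2}$.

**Step 2: estimation error.** By exchangeability of the rows, $\mathbb Ev_1=-\bar s\sqrt n\,w$. Since $\|v_j\|=\sqrt n$, inequality (4) gives

$$\|\bar v-\mathbb Ev_1\|=O_P(\sqrt{n/p}),\qquad\|\hat w-w\|=O_P(p^{-1/2}).$$

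Consequently, uniformly in $j$,

$$\langle\hat w,\bar v-v_j\rangle/\sqrt n=s_j-\bar s+O_P(p^{-1/2}),\qquad\|\hat Pv_j-c_jz_j\|=O_P(\sqrt{n/p}). \tag{5}$$

Combining (5) with (4) gives $\|\hat T-T\|=O_P(n^{3/2}p^{-1/2})$. Therefore

$$\|\hat G-G\|\le2\|G\|\,\|\hat T-T\|/\|T\|=O_P(n^{5/2}p^{-1/2}).$$

Let $S=\sum_ie_i^{\otimes3}$. We have the identity

$$S(y,y,y)=G(y,y,y)+n^{-1/2}\{3\langle w,y\rangle\|Py\|^2+\langle w,y\rangle^3\}.$$

Replacing $w$ by $\hat w$ in the last term changes the tensor by $O(\|\hat w-w\|)$. Hence $\epsilon:=\|\hat S-S\|=O_P(n^{5/2}p^{-1/2})$, and

$$\epsilon\sqrt{\log n}=O_P(\eta^2)=o_P(\eta).$$

We condition on the data, and work on the event $\epsilon\sqrt{\log n}\le\eta^{3/2}$, whose probability tends to one.

**Step 3: the kept vectors.** If $y$ passes the test $\hat S(y,y,y)\ge1-\eta$, then

$$\max_iy_i\ge\sum_iy_i^3\ge1-\eta-\epsilon\ge1-2\eta .$$

So $\|y-e_i\|^2\le4\eta$ for some $i$.

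Conversely, fix $i$ and put $r=\sqrt{2\log n}$. Let $\xi_{-i}$ be $\xi$ with its $i$th coordinate set to zero. With probability at least $1/2$, we have both

$$\max_{l\ne i}\xi_l\le r\qquad\text{and}\qquad\|(\hat S-S)(\xi_{-i},\cdot,\cdot)\|\le2\epsilon .$$

Independently, $\xi_i\in[r+1,r+2]$ with probability at least $\varphi(r+2)=n^{-1-o(1)}$.

When these events occur, $S(\xi,\cdot,\cdot)=\operatorname{diag}(\xi)$ has leading eigenvector $e_i$ and spectral gap at least one. The matrix $\hat S(\xi,\cdot,\cdot)$ differs from it by at most $(r+4)\epsilon=o(\eta)$. By the Davis–Kahan theorem, the computed vector is within $o(\eta)$ of $e_i$, and so it passes the test.

Each trial thus finds $e_i$ with probability at least $n^{-2}$. All $n$ directions are found in $n^3$ trials, except with probability at most $ne^{-n}$. The distance rule keeps exactly one vector for each direction. After reordering, $\max_i\|y_i-e_i\|^2\le4\eta$.

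**Step 4: the records.** Let $\hat z_j=\sqrt n\,\hat Pv_j/\|\hat Pv_j\|$. Since $c_j\ge(1+K^2)^{-1/2}$, (5) gives $\max_j\|\hat z_j-z_j\|^2=O_P(n/p)$. We have $\mathbb Ez_1z_1^\top=nP/(n-1)$, so (4) shows that $ZZ^\top/p$ has operator norm $1+o_P(1)$. Finally, uniformly in $i$,

$$\frac1p\sum_j(\hat Z_{ij}-Z_{ij})^2\le2\|y_i-e_i\|^2\,\|ZZ^\top/p\|_{\mathrm{op}}+2\max_j\|\hat z_j-z_j\|^2=O_P(\eta).\qquad∎$$
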